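\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\La}{\mathbf{La}}
\newcommand{\Ploc}{\Psi_{\mathrm{loc}}}
\newcommand{\head}[1]{\par\vspace{0.5em}\noindent\textbf{#1}}
\begin{document}

\title{Sharp Learning-Rate Limits and Error Bounds of Gradient Consensus for Federated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the consensus-based periodic averaging method of Xu, Li, Zhao and Zhang, in which agents mix their gradients with neighbors and a server averages their models every $\tau$ iterations. For an $L$-smooth objective, the known guarantee needs a learning rate $\eta\le 1/(L\tau)$, however accurate the consensus is. We show that the governing quantity is $\eta L\rho\tau$, where $\rho<1$ is the contraction factor of the consensus phase. The admissible period is longer by a factor of order $1/\rho$. Beyond it, the worst-case error floor grows as $(1+\eta L\rho)^{2\tau+o(\tau)}$ on every connected graph. Within the earlier range of learning rates, we determine the worst-case error under bounded noise variance up to universal constants on every connected graph. It depends on the mean row norm of the consensus error matrix, rather than on the algebraic connectivity. Finally, we determine the error at the best learning rate up to one logarithmic factor on all walk-regular graphs, including all vertex-transitive ones, and give corresponding results for general graphs.
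\end{abstract}

\begin{IEEEkeywords}
Independent Reinforcement Learning, Federated Learning, Consensus Algorithm, Learning Rate, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
Vehicle teams, drone swarms and similar multi-agent systems are often trained by independent reinforcement learning (IRL), where each agent improves a policy from its own trajectories. Federated learning (FL) allows these agents to pool their experience through a server. Since the link to the server is usually the expensive one, the models are averaged only once every $\tau$ iterations, and they drift apart in between.

To limit this drift, Xu \emph{et al.} \cite{Xu22,Xu21} let the agents run $E$ rounds of the consensus algorithm \cite{OFM07} on their gradients before every local update. Their main theorem bounds the expected squared gradient norm of the average model, and the consensus enters through a factor determined by the algebraic connectivity. However, the condition on the learning rate in that theorem does not depend on the graph or on $E$. Hence the theorem never certifies fewer server rounds than mini-batch stochastic gradient descent (SGD), which needs no device-to-device communication. To our knowledge, no lower bound for the method has been published.

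Most related studies \cite{WJ21,Kol20,Chen21} analyze methods that mix \emph{parameters}, so that the disagreement between agents is contracted in every iteration. For such methods, Takezawa \emph{et al.} \cite{TKS26} recently showed that independent noise brings in the whole spectrum of the mixing matrix. Our quantity $\nu_2$ comes from the same observation. When only \emph{gradients} are mixed, an existing disagreement is not contracted by the communication. Nokleby and Bajwa \cite{NB17} bounded its accumulation from above for convex problems without a server. On the side of lower bounds, Woodworth \emph{et al.} \cite{Wood20} and Glasgow \emph{et al.} \cite{GYM22} used piecewise quadratic functions to exhibit the drift of convex local SGD, and we borrow this type of function for Theorem~2. Qin \emph{et al.} \cite{QEU22} showed that local SGD can fail when $\eta L\tau\ge2$, using agents with different objectives and no consensus.

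This paper keeps the method and the assumptions of \cite{Xu22}, and proves upper and lower bounds that identify both the admissible learning rate and the error. The upper bounds refine the descent argument of \cite{WJ21}. The main work is in the lower bounds, where all agents have the same objective and the same noise law. There is an obstacle specific to gradient consensus. A saddle point repels the average model at the rate $1+\eta L$ but amplifies disagreement only at the rate $1+\eta L\rho$, so the agents tend to leave it together. We construct an objective that cancels the average component of the noise exactly, amplifies the rest, and returns the agents to the saddle after every averaging.

Section~II describes the method and the worst-case error. Section~III states the theorems, Section~IV evaluates them on typical topologies, and Section~V concludes. All proofs are given in the Appendix.

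\section{System Model and Problem Formulation}
There are $m\ge2$ agents with policy parameters $\theta_k^{(i)}\in\mathbb{R}^d$, all starting from $\bar\theta_0$. They minimize a common risk function $F$ from mini-batch gradients $g(\theta_k^{(i)})$. The agents are the vertices of a graph $G$ with Laplace matrix $\La$, whose eigenvalues are $0=\mu_1\le\mu_2\le\dots\le\mu_m$. One local interaction multiplies the stacked gradients by $\bI-\epsilon\La$. Here $0<\epsilon<1/\Delta$, and $\Delta$ is the maximal degree plus one. Thus $E\ge1$ interactions apply the symmetric stochastic matrix $\bP:=(\bI-\epsilon\La)^E$, and the update of \cite{Xu22} is
\begin{equation}
\theta_{k+1}^{(i)}=\theta_k^{(i)}-\eta\sum_{j=1}^m P_{ij}\,\alpha_{j,k}\,g(\theta_k^{(j)}).
\label{update}
\end{equation}
Whenever $\tau$ divides $k+1$, the server then replaces all parameters by their average. The deterministic number $\alpha_{j,k}\in\{0,1\}$ indicates whether agent $j$ has a gradient ready, so an agent with $\tau_j$ local updates is active $\tau_j$ times per period. We write $\bar\theta_k$ and $\bar\alpha_k$ for the averages over the agents. Throughout, $\tau\ge2$, and the number of iterations $K\ge2\tau$ is a multiple of $\tau$. Training uses $K/\tau$ server rounds and $KE$ local interactions.

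When all agents are always active, we define the worst-case errors
\begin{equation}
\Psi:=\sup\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla F(\bar\theta_k)\|^2,\qquad
\Ploc:=\sup\frac1{mK}\sum_{k=0}^{K-1}\sum_{i=1}^m\Ex\|\nabla F(\theta_k^{(i)})\|^2 .
\end{equation}
The suprema run over all dimensions, objectives, initial points and gradient laws that satisfy A1 below. The criterion of \cite{Xu22} is $\Psi$, while $\Ploc$ measures the policies that the agents actually execute. Our problem is to determine these errors as functions of $\eta$, $\tau$ and the graph. The symbols $c$ and $C$ denote positive universal constants, which may change between occurrences, and $\asymp$ denotes equality up to such constants.

\section{Sharp Bounds for Consensus in Periodic Averaging}
We work under the assumptions of \cite{Xu22}, and spell out the independence of the mini-batches, which is implicit there.

\head{Assumption 1 (A1).} \textit{For constants $L,D,\sigma>0$ and $\beta\ge0$:}
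\begin{itemize}
\item[1.] $\nabla F$ is $L$-Lipschitz;
\item[2.] $F(\bar\theta_0)-\inf F\le D$;
\item[3.] given the past, the agents' gradients are independent, and $\Ex[g(\theta)]=\nabla F(\theta)$;
\item[4.] given the past, $\Ex\|g(\theta)-\nabla F(\theta)\|^2\le\beta\|\nabla F(\theta)\|^2+\sigma^2$.
\end{itemize}

\head{Assumption 2 (A2).} \textit{The graph $G$ is undirected and connected.}
\vspace{0.5em}

Both assumptions are in force from now on. Put $a:=\eta L$. Theorem~1 of \cite{Xu22} states that if $a(1+\beta/m)+2a^2\beta\tau+a^2\tau(\tau+1)\le1$, then
\begin{equation}
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla F(\bar\theta_k)\|^2\le\frac{2D}{\eta K}+\frac{a\sigma^2}{m}+a^2\sigma^2(\tau+1)(1-\epsilon\mu_2)^{2E}.
\label{old}
\end{equation}
Let $\bJ:=\mathbf{1}\mathbf{1}^{\top}/m$, and let $\bQ:=\bP-\bJ$ be the consensus error matrix. Denote by $u_i$ the Euclidean norm of its $i$-th row, and define
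\begin{gather}
\rho=\rho_2:=\|\bQ\|=\max_{j\ge2}|1-\epsilon\mu_j|^E\in(0,1),\qquad \rho_1:=\max_i\sum_j|Q_{ij}|\le2,\\
\nu_1:=\Big(\frac1m\sum_i u_i\Big)^2\ \le\ \nu_2:=\frac1m\sum_i u_i^2=\frac1m\sum_{j\ge2}(1-\epsilon\mu_j)^{2E}\ \le\ \nu_\infty:=\max_i u_i^2\ \le\ \rho^2 .
\end{gather}
A graph is \emph{walk-regular} if every power of its adjacency matrix has a constant diagonal. Rings, tori, hypercubes and all other vertex-transitive graphs have this property. On such a graph every polynomial in $\La$ has a constant diagonal. Since $\bJ$ is a polynomial in $\La$, we then have $\nu_1=\nu_2=\nu_\infty$.

\head{Theorem 1 (T1).} \textit{(a) Let $M_k:=\frac1m\sum_i\alpha_{i,k}\Ex\|\nabla F(\theta_k^{(i)})\|^2$. If}
\begin{equation}
\Xi:=a\Big(1+\frac\beta m\Big)+2a^2\beta\nu_\infty(\tau-1)+a^2\rho^2\tau(\tau-1)\le1,
\label{cond}
\end{equation}
\textit{then}
\begin{equation}
\frac1K\sum_{k=0}^{K-1}\Big[\bar\alpha_k\Ex\|\nabla F(\bar\theta_k)\|^2+(1-\Xi)M_k\Big]\le\frac{2D}{\eta K}+\frac{a\sigma^2}{m}+a^2\sigma^2(\tau-1)\nu_2 .
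\label{upa}
\end{equation}
\textit{(b) If $\beta=0$ and $a\le1$, then for every $\tau$ and for $p\in\{1,2\}$,}
\begin{equation}
\Psi\le\frac{2D}{\eta K}+\frac{a\sigma^2}{m}+\frac12a^2\sigma^2(\tau-1)\,\nu_p\,(1+a\rho_p)^{2\tau}.
\label{upb}
\end{equation}

\noindent\emph{Remarks:} If $\epsilon\le2/(\mu_2+\mu_m)$, then $\rho=(1-\epsilon\mu_2)^E$. With all agents active, T1(a) then improves both the condition and the bound of (\ref{old}) term by term. For larger $\epsilon$, the factor $\rho$ is determined by $\mu_m$. In both cases the restriction $a\tau\lesssim1$ becomes $a\rho\tau\lesssim1$.

The weights $\bar\alpha_k$ are absent from (\ref{old}), but they are needed when agents can be idle. Let $\bar\alpha$ be their time average, and take exact gradients of a Huber function with initial gap $D$ and squared slope $D/(2\bar\alpha\eta K)$. For large $K$ all iterates stay in its affine part, so the unweighted error exceeds $2D/(\eta K)$ if $\bar\alpha<1/4$.

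\head{Theorem 2 (T2).} \textit{For every $\eta>0$, both $\Psi$ and $\Ploc$ are at least $\frac14\min\{LD,D/(\eta K)\}$. If $aK\ge1$, then with $a_*:=\min\{a,1,1/(\rho\tau)\}$,}
\begin{equation}
\Psi\ge c\sigma^2\Big(\frac{a_*}{m}+a_*^2\tau\nu_1\Big),\qquad \Ploc\ge c\sigma^2\Big(\frac{a_*}{m}+a_*^2\tau\nu_2\Big).
\label{low}
\end{equation}

\noindent\emph{Remarks:} Let $\beta=0$ and $1/K\le a\le1/\tau$. The upper limit covers every learning rate allowed in (\ref{old}). Then T2 and T1(b) with $p=1$ give, on every connected graph,
\begin{equation}
\Psi\asymp\frac{D}{\eta K}+\frac{a\sigma^2}{m}+a^2\sigma^2\tau\nu_1 .
\label{exact}
\end{equation}
The instances behind T2 are scalar and strongly convex. To show that the learning rate cannot be raised much further, we use non-convex ones. Define
\begin{equation}
\Gamma:=\frac{(1-\rho)(1+a\rho)^\tau}{m^2\tau^8},\qquad
\Lambda:=\ln\Big[\frac{m\tau}{1-\rho}\Big(1+\frac{LD}{\sigma^2}\Big)\Big]>1 .
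\end{equation}

\head{Theorem 3 (T3).} \textit{Let $a\le1/2$. The following hold for every $K$.}

\textit{(a) If $\Gamma\ge C$, then both $\Psi$ and $\Ploc$ are at least $c\min\{LD,\Gamma^2\sigma^2\}/(m^2\tau^6)$.}

\textit{(b) If $G$ is walk-regular and $a\rho\tau\ge C\Lambda$, then $\Psi\ge cLD$.}
\vspace{0.5em}

\noindent\emph{Remarks:} Let $\beta=0$, and call $\Psi_\infty:=\sup_D\limsup_{K\to\infty}\Psi$ the error floor. By T3(a) and T1(b) with $p=2$, for every connected graph, every $\epsilon$ and $E$, and every $0<a\le1/2$,
\begin{equation}
\lim_{\tau\to\infty}\Psi_\infty^{1/(2\tau)}=1+\eta L\rho .
\label{exponent}
\end{equation}
Since $\|\nabla F(\bar\theta_0)\|^2\le2LD$, T3(b) says that the guarantee is no better in order than that of the initial model, however long the training lasts. The logarithmic dependence of this threshold on $1/\sigma$ is necessary, again by T1(b).

We can now optimize the learning rate. For $r,\nu\ge0$, put
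\begin{equation}
\Phi(r,\nu):=\min\bigg\{LD,\ \frac{LD}{K}\Big(1+\frac\beta m+r\tau+\sqrt{\beta\nu\tau}\Big)+\sqrt{\frac{LD\sigma^2}{mK}}+\Big(\frac{LD\sigma\sqrt{\nu\tau}}{K}\Big)^{2/3}\bigg\}.
\label{rate}
\end{equation}

\head{Theorem 4 (T4).} \textit{(a) On every walk-regular graph, for all values of the parameters,}
\begin{equation}
\frac{c}{\Lambda}\,\Phi(\rho,\nu_2)\le\inf_{\eta\ge0}\Psi\le C\,\Phi(\rho,\nu_2).
\end{equation}
\textit{(b) On every connected graph, if $\beta=0$ and $K\ge m^2\tau^7$,}
\begin{gather}
\frac{c}{\Lambda}\,\Phi(\rho,\nu_1)\le\inf_{\eta\ge0}\Psi\le C\min\{\Phi(\rho_1,\nu_1),\Phi(\rho,\nu_2)\},\label{t4b}\\
\frac{c}{\Lambda}\,\Phi(\rho,\nu_2)\le\inf_{\eta\ge0}\Ploc\le C\,\Phi(\rho,\nu_2).
\end{gather}

\noindent\emph{Remarks:} The two sides of (\ref{t4b}) match up to $O(\Lambda)$ whenever $\nu_2\le C\nu_1$ or $\rho\ge1/2$. The latter holds on every graph when $E\epsilon\mu_2\le1/2$. For comparison, optimizing (\ref{old}) gives (\ref{rate}) with $r=1$, with $\nu=1$ in the term containing $\beta$, and with $\nu=(1-\epsilon\mu_2)^{2E}$ in the last term. All our lower bounds concern the method (\ref{update}), not arbitrary algorithms. As usual for worst-case bounds, the instances may depend on $\eta$ and the other parameters.

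\section{Results on Typical Topologies}
This section evaluates the theorems analytically. We set $\beta=0$, $LD=\sigma^2=1$, $K\ge m$ and $\epsilon\le2/(\mu_2+\mu_m)$. We ask how many server rounds are needed to reach the error $O(1/\sqrt{mK})$ of fully synchronized SGD. By T4(a), on a walk-regular graph,
\begin{equation}
\frac K\tau\gtrsim\sqrt{mK}\Big(\rho+\sum_{j\ge2}(1-\epsilon\mu_j)^{2E}\Big)
\label{rounds}
\end{equation}
is sufficient, and it is necessary up to a factor $O(\Lambda^{3/2})$. Table~\ref{tab} compares this with (\ref{old}). Mini-batch SGD with one step per server round needs order $\sqrt{mK}$ rounds under its standard bound \cite{GL13}. Up to logarithms, gradient consensus therefore improves on this count exactly when the bracket in (\ref{rounds}) is small. The last row of the table is such a regime, which (\ref{old}) does not reveal.

\begin{table}[h]
\centering
\caption{Order of the number of server rounds for error $O(1/\sqrt{mK})$ (at least two rounds are always used).}
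\label{tab}
\begin{tabular}{lcc}
\toprule
Topology & Sufficient by \cite{Xu22} & Sufficient, and necessary up to logarithms\\
\midrule
Walk-regular & $\sqrt{mK}\,(1+m\rho^2)$ & $\sqrt{mK}\,(\rho+m\nu_2)$\\
Ring, $\epsilon=1/4$, $E\le m^2$ & $m\sqrt{mK}$ & $m\sqrt{mK/E}$\\
Walk-regular, $\rho\le1/m$ & $\sqrt{mK}$ & $\rho\sqrt{mK}$\\
\bottomrule
\end{tabular}
\end{table}

On irregular graphs, even the average over the spectrum can overestimate the drift. Take a clique on $m-n$ vertices, with $n=\lceil\sqrt m\rceil$ and $m$ large, and attach one pendant agent to each of $n$ distinct clique vertices. Let $\epsilon=1/m$ and $E=1$. The pendant agents have $u_i\asymp1$, and the others have $u_i\le2n/m$. Hence $\rho\asymp1$, $\nu_2\asymp m^{-1/2}$ and $\nu_1\asymp m^{-1}$. By (\ref{exact}), the last term of (\ref{old}) is too large by a factor of order $m$.

\section{Conclusions}
This paper has determined how far gradient consensus can replace the server in federated IRL. It lengthens the admissible period by a factor of order $1/\rho$, and longer periods lead to an error floor with the exact growth rate (\ref{exponent}). We have also obtained the worst-case error up to constants in the earlier range of learning rates, and the optimally tuned error up to a logarithm.

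Some gaps remain for future work. The factor $\Lambda$ in T4 has not been removed. On general graphs, T4(b) needs $\beta=0$ and a large $K$, and its bounds on $\Psi$ can differ when both $\rho\ll\rho_1$ and $\nu_1\ll\nu_2$. Like \cite{Xu22}, we have treated the policy gradients as unbiased and independent, which leaves Markovian samples from a shared environment open.

\appendices
\section{Proof of Theorem 1}
Write $k=t_0+t$, where $\tau$ divides $t_0$ and $0\le t<\tau$. Let $x_k^{(i)}:=\theta_k^{(i)}-\bar\theta_k$ and $F_k:=\Ex F(\bar\theta_k)$. By (\ref{update}),
\begin{equation}
\bar\theta_{k+1}=\bar\theta_k-\frac\eta m\sum_j\alpha_{j,k}g(\theta_k^{(j)}),\qquad
x_k^{(i)}=-\eta\sum_{n=t_0}^{k-1}\sum_jQ_{ij}\alpha_{j,n}g(\theta_n^{(j)}).
\label{dyn}
\end{equation}
By A1, the noise terms $g-\nabla F$ of different agents or iterations are orthogonal in $L^2$.

\emph{Part (a).} Let $V_k:=\frac1m\sum_i\Ex\|x_k^{(i)}\|^2$. The second moment of $\frac1m\sum_j\alpha_{j,k}g(\theta_k^{(j)})$ is at most $M_k+(\sigma^2+\beta M_k)/m$. We use the smoothness inequality for $F(\bar\theta_{k+1})$, and apply $2\langle v,v'\rangle=\|v\|^2+\|v'\|^2-\|v-v'\|^2$ to $\nabla F(\bar\theta_k)$ and each $\nabla F(\theta_k^{(j)})$. This gives
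\begin{equation}
\bar\alpha_k\Ex\|\nabla F(\bar\theta_k)\|^2+\Big(1-a-\frac{a\beta}{m}\Big)M_k\le\frac2\eta(F_k-F_{k+1})+\frac{a\sigma^2}{m}+L^2V_k .
\label{descent}
\end{equation}
Split $x_k^{(i)}$ in (\ref{dyn}) into its noise part and its exact-gradient part. Since column $j$ of $\bQ$ has norm $u_j$, and $\|\bQ\|=\rho$,
\[
V_k\le2\eta^2\Big(t\sigma^2\nu_2+\beta\nu_\infty\sum_{n=t_0}^{k-1}M_n\Big)+2\eta^2\rho^2t\sum_{n=t_0}^{k-1}M_n .
\]
Summing over one period, we obtain
\[
\sum_kL^2V_k\le a^2\sigma^2\nu_2\tau(\tau-1)+a^2\big[2\beta\nu_\infty(\tau-1)+\rho^2\tau(\tau-1)\big]\sum_kM_k .
\]
Inserting this into the sum of (\ref{descent}) over all $k$ proves (\ref{upa}).

\emph{Part (b).} Let $h_k:=\frac1m\sum_j\nabla F(\theta_k^{(j)})$ and $X_t:=\big(\frac1m\sum_i\|x_{t_0+t}^{(i)}\|_{L^2}^p\big)^{1/p}$. Apply the same identity to $\nabla F(\bar\theta_k)$ and $h_k$, and drop the term $(1-a)\Ex\|h_k\|^2\ge0$. Then
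\[
\Ex\|\nabla F(\bar\theta_k)\|^2\le\frac2\eta(F_k-F_{k+1})+\frac{a\sigma^2}{m}+\Ex\|h_k-\nabla F(\bar\theta_k)\|^2 ,
\]
and the last term is at most $L^2X_t^2$ by Minkowski's inequality. The noise part of $x_k^{(i)}$ has $L^2$ norm at most $\eta\sigma\sqrt t\,u_i$. Since $\bQ\mathbf 1=0$, in the remaining part we may replace $\nabla F(\theta_n^{(j)})$ by $\nabla F(\theta_n^{(j)})-\nabla F(\bar\theta_n)$. The symmetric matrix $\bQ$ has norm at most $\rho_p$ on $\ell_p(L^2)$, so
\[
X_t\le\eta\sigma\sqrt{t\nu_p}+a\rho_p\sum_{n<t}X_n .
\]
Induction gives $X_t\le\eta\sigma\sqrt{t\nu_p}\,(1+a\rho_p)^t$. Averaging over $k$ proves (\ref{upb}). \hfill$\blacksquare$

\section{Proof of Theorem 2}
\head{Lemma 1.} \textit{Let $0<b\le1$ and $bK\ge1/12$. Suppose that $z_0\ge0$ and $z_{k+1}\ge(1-b)z_k+b\,r_{k\bmod\tau}$, with all $r_t\ge0$. Then $\frac1K\sum_{k<K}z_k\ge\frac c\tau\sum_{t<\tau}r_t$.}

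\emph{Proof.} Unrolling gives $\sum_{k<K}z_k\ge\sum_{n<K}r_{n\bmod\tau}\,[1-(1-b)^{K-1-n}]$. In the first $\lfloor K/(2\tau)\rfloor\ge K/(3\tau)$ periods, the bracket is at least $1-e^{-1/24}$. \hfill$\blacksquare$
\vspace{0.5em}

\emph{The initial gap.} Take exact gradients of $F(\theta)=\ell\theta^2/2$, with $\ell=\min\{L,1/(2\eta K)\}$ and $F(\bar\theta_0)=D$. All agents coincide, and $F'(\bar\theta_k)^2=2\ell D(1-\eta\ell)^{2k}\ge\ell D/2$. This proves the first claim.

From now on choose $\ell$ so that $b:=\eta\ell=a_*/12$. Then $bK\ge1/12$ and $b\rho\tau\le1/12$. Start at $\bar\theta_0=0$, and let $g=F'+\sigma\zeta$ with standard Gaussian $\zeta$.

\emph{The noise terms.} For $F(\theta)=\ell\theta^2/2$, the numbers $v_k:=\Ex F'(\bar\theta_k)^2$ satisfy $v_{k+1}=(1-b)^2v_k+b^2\sigma^2/m$. Lemma~1 with $2b$ in place of $b$ shows that their average is at least $cb\sigma^2/m$. The vector of disagreements obeys $x_{k+1}=(\bI-b\bQ)x_k-\eta\sigma\bQ\zeta_k$ within a period, so
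\[
V_k\ge\eta^2\sigma^2\nu_2\,t\,(1-b\rho)^{2t}\ge\tfrac56\eta^2\sigma^2\nu_2\,t .
\]
As $\frac1m\sum_i\Ex F'(\theta_k^{(i)})^2=v_k+\ell^2V_k$, this proves the bound on $\Ploc$ and the first term of the bound on $\Psi$.

\emph{The drift of the average model.} Let $F'(\theta)=\ell(\theta-|\theta|/2)$, whose minimizer is $0$. We claim that
\begin{equation}
\Ex|x_{t_0+t}^{(i)}|\ge\tfrac12\eta\sigma\sqrt t\,u_i .
\label{spread}
\end{equation}
Assume $t\ge1$ and $u_i>0$, and let $q$ be column $i$ of $\bQ$ divided by $u_i$. Thus $\|q\|=1$, $\bJ q=0$ and $(\bQ q)_i=u_i$. Write the first $t$ noise vectors of the period as $\zeta_n=\zeta_n'-Zq/\sqrt t$, where $Z$ is standard Gaussian and independent of the $\zeta'_n$. Condition on the earlier periods and on all $\zeta'_n$.

Compare the runs with two values $Z_1>Z_2$. Let $w_n\in\mathbb{R}^m$ be the difference of their iterates, divided by $\eta\sigma(Z_1-Z_2)/\sqrt t$. Then $w_0=0$ and
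\[
w_{n+1}=w_n-b\bP(w_n+e_n)+\bQ q,\qquad |e_{n,j}|\le|w_{n,j}|/2 .
\]
Put $\hat w:=\max_{n\le t}\|w_n\|$. From $\bJ w_{n+1}=(1-b)\bJ w_n-b\bJ e_n$ we get $\|\bJ w_n\|\le\hat w/2$. Moreover,
\begin{equation}
(\bI-\bJ)w_n=n\bQ q-b\bQ\sum_{l<n}(w_l+e_l),
\label{perp}
\end{equation}
and this vector has norm at most $t\rho+\frac32b\rho t\hat w\le t\rho+\hat w/8$. Hence $\hat w\le\frac83t\rho$. Since $|(\bQ v)_i|\le u_i\|v\|$ for all $v$, entry $i$ of (\ref{perp}) at $n=t$ is at least $tu_i(1-4b\rho t)\ge\frac23tu_i$.

Therefore $x_{t_0+t}^{(i)}$ increases in $Z$ with slope at least $\frac23\eta\sigma\sqrt t\,u_i$. Pairing $Z$ with $-Z$ and using $\frac23\Ex|Z|>\frac12$ proves (\ref{spread}).

Finally, $z_k:=\Ex\bar\theta_k$ satisfies $z_{k+1}=(1-b)z_k+\frac{b}{2m}\sum_i\Ex|\theta_k^{(i)}|$, and $\sum_i|\theta_k^{(i)}|\ge\frac12\sum_i|x_k^{(i)}|$. Lemma~1 applies with $r_t=\frac18\eta\sigma\sqrt{t\nu_1}$ and shows that the average of $z_k$ is at least $c\eta\sigma\sqrt{\tau\nu_1}$. Since $|F'(\theta)|\ge\ell|\theta|/2$, Jensen's inequality gives $\Psi\ge cb^2\sigma^2\tau\nu_1$. \hfill$\blacksquare$

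\section{Proof of Theorem 3}
For a large enough $C$, either hypothesis implies that $a\rho\tau\ge1$ and that $\tau$ is large. In particular, $a\ge a\rho\ge1/\tau$.

\subsection{The instance}
Fix a smooth non-increasing function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $\lambda$ be an eigenvalue of $\bQ$ with $|\lambda|=\rho$, and let $\varsigma$ be its sign. We will choose $\ell\in[L/2,L)$ and positive numbers $R,z_0,s$ such that, with $b:=\eta\ell\le1/2$,
\begin{equation}
R^2\le\frac{D}{2L},\qquad z_0\le\frac R2,\qquad s\le\min\Big\{\eta\sigma,\frac{b^2z_0}{32}\Big\}.
\label{params}
\end{equation}
Put $z_t^\circ:=(1-b)^tz_0$, $\delta:=bz_0/4$ and $\gamma:=c_0(L-\ell)$, where $c_0\le1/2$ is a small universal constant. For $\theta=(z,w,y)\in\mathbb{R}\times\mathbb{R}^N\times\mathbb{R}^N$, define
\begin{align}
F(\theta)&:=\frac\ell2z^2+\frac\ell4\|w\|^2-\varsigma f(\|y\|)-\gamma H(z,\|y\|)-\gamma S(\theta),\\
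S(\theta)&:=\langle w,y\rangle\sum_{t=1}^2c_t\,\omega\big(\|(z-z_t^\circ,w,y)\|/\delta\big),\qquad c_1:=1-\frac b2,\quad c_2:=-(1+\varsigma b).
\end{align}
Here $f(0)=0$ and $f'(r)=\ell\max\{0,\min\{r,2R-r\}\}$. The smooth function $H(z,r)$ is specified below. It vanishes for $r\le R/2$ and satisfies $|H|\le R^2$, $\|\nabla H\|\le CR$ and $\|\nabla^2H\|\le C$.

The first three terms of $F$ together have an $\ell$-Lipschitz gradient, and $0\le f\le\ell R^2$. The Hessians of $S$ and of $H(z,\|y\|)$ are bounded by a universal constant, and $|S|\le CR^2$. So for small $c_0$, the function $F$ is $L$-smooth, and $\bar\theta_0:=(z_0,0,0)$ has gap at most $2LR^2\le D$.

The gradient $g$ is exact, except at points with $z=z_0$ and $y=0$. There we add to the $w$ block a uniformly random signed coordinate vector of $\mathbb{R}^N$, multiplied by $-s/\eta$. Thus A1 holds, even with $\beta=0$. Take $N\ge2Km^2$. With probability at least $1/2$, in every period the $m$ coordinates drawn in its first iteration are distinct. We argue on this event.

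\subsection{Cancelling the average component of the noise}
Suppose that a period starts with all agents at $(z_0,\bar w,0)$, where $\|\bar w\|\le2s/b$. We call this a \emph{starting state}. Let the rows of $\bW_t$ and $\bY_t$ be the agents' blocks $w$ and $y$ after $t$ iterations of the period. The centers of the two balls that support $S$, and the points $(z_0,0,0)$ and $(z_3^\circ,0,0)$, are at mutual distances at least $\delta$. The first iteration gives
\[
\bW_1=(1-b/2)\mathbf 1\bar w^{\top}+s\bP\bU,\qquad\bY_1=0,\qquad\text{with }\bU\bU^{\top}=\bI .
\]
The rows of $\bW_1$ have norm at most $2s/b\le\delta/2$, and all agents have $z=z_1^\circ$. Hence $S=c_1\langle w,y\rangle$ near all of them, and
\[
\bW_2=(\bI-\tfrac b2\bP)\bW_1,\qquad\bY_2=\eta\gamma c_1\bP\bW_1 .
\]
As $\eta\gamma\le1/2$, the rows of $(\bW_2,\bY_2)$ have norm at most $3.5s/b<\delta/2$. All agents have $z=z_2^\circ$, so now $S=c_2\langle w,y\rangle$ near them. With $\chi:=\eta\gamma b(\varsigma+\frac12)$, the choice of $c_1$ and $c_2$ yields
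\begin{align}
\bY_3&=\eta\gamma\bP\big[c_1(\bI+\varsigma b\bP)+c_2(\bI-\tfrac b2\bP)\big]\bW_1\nonumber\\
&=\chi\bP(\bP-\bI)\bW_1=s\chi\,\bQ^2(\bQ-\bI)\bU .
\label{seed}
\end{align}
Thus $\bY_3$ has mean exactly zero, its rows have norm at most $s<R/2$, and all agents have $z=z_3^\circ$. The mean of $\bW_3$ is that of $\bW_1$ times $(1-b/2)^2+\eta^2\gamma^2c_1c_2\in[-1,1]$, so its norm is at most $2s/b$.

Call an agent \emph{free} if $z\le z_3^\circ$ or $\|y\|\ge R/2$. A free agent has an exact gradient, to which $S$ does not contribute. Suppose that
\begin{equation}
\text{all agents are free for }3\le t<\tau,\qquad\bar y_t=0\text{ for }3\le t\le\tau,\qquad\bar z_\tau=z_0 .
\label{cycle}
\end{equation}
Then the mean of $w$ only contracts after $t=3$, and the next period begins in a starting state again. Also, $\partial_zF(\bar\theta)=\ell\bar z$ throughout the period. For $t\le2$ this follows from the computation above, and for $t\ge3$ it follows from $\bar y_t=0$. It remains to arrange (\ref{params}) and (\ref{cycle}).

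\subsection{Part (a)}
Take $\ell=L(1-1/\tau)$, $R=\min\{\sqrt{D/(2L)},\Gamma\sigma/L\}$, $h=R/(4\tau)$ and
\[
H(z,r)=h\,(z-z_{\tau-1}^\circ)\,\omega\big(\|(z-z_{\tau-1}^\circ,r-R)\|/h\big).
\]
For $3\le t<\tau$, let $n_{i,t}$ be the norm of row $i$ of $\chi(\bI+\varsigma b\bQ)^{t-3}\bQ^2(\bQ-\bI)$, and let $n_t:=\max_in_{i,t}$. Set
\[
s:=\frac{R}{n_{\tau-1}},\qquad\bar\omega:=\frac1m\sum_i\omega\Big(\frac{R-sn_{i,\tau-1}}{h}\Big)\in\Big[\frac1m,1\Big],\qquad z_0:=\frac{\eta\gamma h\bar\omega}{1-(1-b)^\tau}.
\]
We first check (\ref{params}). We have $|\chi|\rho^2\ge c(a\rho)^2/\tau\ge c/\tau^3$, and $(1+b\rho)^\tau\ge(1+a\rho)^{\tau-1}$ by concavity of the logarithm. The largest row norm is at least the operator norm divided by $\sqrt m$, so
\[
n_{\tau-1}\ge\frac{|\chi|\rho^2(1-\rho)(1+b\rho)^{\tau-4}}{\sqrt m}\ge c\,\Gamma m\tau^5 .
\]
Hence $s\le CR/(\Gamma m\tau^5)\le C\eta\sigma/\tau^4$. On the other hand, $\eta\gamma h/m\le z_0\le\gamma h/\ell\le R/2$, which gives $b^2z_0\ge cR/(m\tau^5)$. So (\ref{params}) holds when $\Gamma$ is large enough.

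By the spectral theorem, $n_{i,t}^2$ is a non-negative combination of exponentials in $t$. Therefore $n_t^2$ is convex in $t$. Since $sn_3\le R/2$ and $sn_{\tau-1}=R$, we obtain
\[
(sn_t)^2\le R^2\Big(1-\frac{3}{4\tau}\Big)\le(R-h)^2\qquad\text{for }3\le t\le\tau-2 .
\]
By induction from (\ref{seed}), $H$ is inactive in these iterations. For $3\le t<\tau$ all agents have $z=z_t^\circ$ and are free, and $\bY_t=(\bI+\varsigma b\bQ)^{t-3}\bY_3$.

In the last iteration, every agent has $z=z_{\tau-1}^\circ$ and $r=\|y\|\le R$. There $\partial_rH=0$ and $\partial_zH=h\,\omega((R-r)/h)$. Thus $\bar y_\tau=0$ and $\bar z_\tau=(1-b)^\tau z_0+\eta\gamma h\bar\omega=z_0$, which proves (\ref{cycle}).

For $t\le\tau-2$, the derivative $\partial_zF$ equals $\ell z_t^\circ$ at every agent and at the average model. Moreover,
\[
\sum_{t\le\tau-2}\ell z_t^\circ\ge\frac12\sum_{t<\tau}\ell z_t^\circ=\frac12\gamma h\bar\omega\ge\frac{\gamma h}{2m}.
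\]
By the Cauchy--Schwarz inequality, both errors are at least $\frac12\big(\gamma h/(2m\tau)\big)^2\ge cL^2R^2/(m^2\tau^6)$. This is the claim.

\subsection{Part (b)}
Take $\ell=L/2$, $R^2=D/(2L)$ and $H(z,r)=R^2\sin(z/R)\,[1-\omega(r/R)]$. Put $z^*:=\gamma R/\ell=c_0R$ and $s:=\min\{\eta\sigma,b^2z^*/128\}$. Then (\ref{params}) holds for every $z_0\in[z^*/4,z^*]$.

At a free agent, $\nabla_yF=-\varsigma\phi(z,\|y\|)\,y$, where $\phi(z,r)=[f'(r)+\varsigma\gamma\partial_rH(z,r)]/r$. The derivative $\partial_rH$ vanishes outside $R/2\le r\le R$. So for small $c_0$ we have $0\le\phi\le L$ everywhere, and $\phi\ge\ell/2$ for $r\le R$.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\bQ$. By walk-regularity and induction from (\ref{seed}), the following holds as long as the agents are free. We have $\bY_t=p_t(\bQ)\bU$ for a polynomial $p_t$ with $p_t(0)=0$, so $\bar y_t=0$. All agents share the same $z_t$ and the same $r_t=\|y_t\|$. With $\phi_t:=\phi(z_t,r_t)$,
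\begin{equation}
\begin{gathered}
r_t^2=\frac1m\sum_jp_t(\lambda_j)^2,\qquad p_{t+1}(x)=(1+\varsigma\eta\phi_tx)\,p_t(x),\\
z_{t+1}=(1-b)z_t+bz^*\cos(z_t/R)\,[1-\omega(r_t/R)] .
\end{gathered}
\label{reduced}
\end{equation}
We study this recursion, in which $0\le z_t\le z^*$.

The sum $\pi_t:=\sum_j\varsigma\lambda_jp_t(\lambda_j)^2$ is non-decreasing in $t$, because each of its terms is. For $|x|\le1/2$ we have $2x\le(1+x)^2-1\le2x(1+x)^2$. Hence
\[
2\eta\phi_t\pi_t\le m(r_{t+1}^2-r_t^2)\le2\eta\phi_t\pi_{t+1}.
\]
So once $r_t$ has strictly increased, it never decreases again. Since $r_3<R/2$, it stays at or above each of the levels $R/2$ and $R$ after reaching it. Before it reaches $R/2$, we have $z_t=z_t^\circ\le z_3^\circ$. Thus the agents are always free, and (\ref{reduced}) describes the whole period.

While $r_t\le R$, the number $|p_t(\lambda)|\le\sqrt m\,r_t$ grows by a factor of at least $1+a\rho/4$ per iteration. We also have
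\[
|p_3(\lambda)|\ge\frac{c\,s(1-\rho)}{\tau^2},\qquad\frac Rs\le C\tau^2\Big(1+\frac{\sqrt{LD}}{\sigma}\Big).
\]
Hence the level $R$ is reached within $O(\Lambda/(a\rho))$ iterations. This is at most $\tau/2$ when the constant in the hypothesis is large. Afterwards $z_{t+1}\ge(1-b)z_t+bz^*/2$. As $b\tau$ is large, $z_t\ge z^*/4$ for $3\tau/4\le t\le\tau$.

The polynomial $p_3$ does not depend on $z_0$, and $z_3=(1-b)^3z_0$. So (\ref{reduced}) defines a continuous map $z_0\mapsto z_\tau$ from $[z^*/4,z^*]$ into itself. Choose $z_0$ to be a fixed point of this map. Then (\ref{cycle}) holds, and $\|\nabla F(\bar\theta_k)\|\ge\ell z^*/4$ in at least a fifth of all iterations. Therefore $\Psi\ge cLD$. \hfill$\blacksquare$

\section{Proof of Theorem 4}
We first show that the terms containing $\beta$ are necessary.

\head{Lemma 2.} \textit{(i) If $a(1+\beta/m)\ge2$, then $\Psi$ and $\Ploc$ are at least $2LD$. (ii) If $G$ is walk-regular, $1/K\le a\le2$ and $a^2\beta\nu_2\tau\ge C(a\rho\tau+\Lambda)$, then $\Psi\ge cLD$.}

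\emph{Proof.} (i) Take $F(\theta)=L\theta^2/2$ with $F(\bar\theta_0)=D$, and $g(\theta)=L\theta(1\pm\sqrt\beta)$ with a uniform sign. Then
\[
\Ex\bar\theta_{k+1}^2\ge[(1-a)^2+a^2\beta/m]\,\Ex\bar\theta_k^2\ge\Ex\bar\theta_k^2 .
\]
This proves the claim for $\Psi$, and Jensen's inequality gives it for $\Ploc$.

(ii) Let $\ell=L/4$ and $b=\eta\ell\le1/2$. For $\theta=(z,y)\in\mathbb{R}\times\mathbb{R}^N$, take $F(\theta)=\frac\ell2\|\theta\|^2-\frac\ell4z\|\theta\|\ge0$. The function $z\|\theta\|$ is continuously differentiable, and its Hessian has norm at most $3$ away from the origin. So $F$ is $L$-smooth. From $\langle\nabla F(\theta),\theta\rangle=2F(\theta)$ we get $\|\nabla F(\theta)\|\ge\ell\|\theta\|/2$. Start at $(z_0,0)$ with $z_0>0$ and $\ell z_0^2/4=D$.

The noise is a uniformly random signed coordinate vector in the $y$ block, multiplied by $\frac12\sqrt\beta\,\ell\|\theta\|$. This satisfies A1. For large $N$, all $mK$ coordinates drawn are distinct with probability at least $1/2$, and we argue on this event.

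By induction, $\bY_k=\sum_{n<k}\mathbf B_{k,n}\bU_n$, where the $\mathbf B_{k,n}$ are polynomials in $\La$ and the rows of all the $\bU_n$ together are orthonormal. By walk-regularity, all agents share $z_k$ and $\varrho_k:=\|\theta_k^{(i)}\|$, which continues the induction. Let $V_k:=\frac1m\|(\bI-\bJ)\bY_k\|_F^2$ and $q:=b^2\beta\nu_2/4$. We have $\varrho_k^2\ge z_k^2+V_k$ and
\[
z_{k+1}\ge(1-b)z_k+\frac b4\varrho_k>0,\qquad V_{k+1}\ge\Big(1-\frac54b\rho\Big)^2V_k+q\varrho_k^2,
\]
where the second inequality holds unless $\tau$ divides $k+1$. The hypothesis gives $q\ge5b\rho$. So if a period starts with $z=\hat z$, then at its iteration $t\ge1$,
\[
V_{t_0+t}\ge q(1+q/2)^{t-1}\hat z^2 .
\]
For $t\ge\tau/2$, the right side is at least $144\hat z^2$. This is immediate if $q\ge144$. Otherwise $\tau\ge4$, and the coefficient is at least $e^{cq\tau}/\tau$, while $q\tau$ is a large multiple of $\Lambda\ge\ln(2\tau)$.

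Thus $\varrho_k\ge12\hat z$ in the last $n=\lfloor\tau/2\rfloor\ge\tau/3$ iterations of the period. The period therefore ends with
\[
z\ge(1-b)^\tau\hat z+3\hat z\,[1-(1-b)^n]\ge\hat z .
\]
So every period starts with $z\ge z_0$. Lemma~1, with $r_t=3z_0$ for $t\ge\tau/2$ and $r_t=0$ otherwise, shows that the average of $z_k$ is at least $cz_0$. Hence $\Psi\ge c\ell^2z_0^2\ge cLD$. \hfill$\blacksquare$
\vspace{0.5em}

For the pair $(r,\nu)$ under consideration, put
\[
A:=1+\frac\beta m+r\tau+\sqrt{\beta\nu\tau},\qquad B(x):=\frac{LD}{xK}+\frac{x\sigma^2}{m}+x^2\sigma^2\tau\nu .
\]
Then $\Phi(r,\nu)\asymp\min\{LD,\min_{0<x\le1/A}B(x)\}$. One direction follows from the inequality of arithmetic and geometric means. For the other, take $x$ to be the smallest of $1/A$ and the two values that balance the first term of $B$ with the second and with the third.

\emph{Upper bounds.} The choice $\eta=0$ gives an error of at most $2LD$. Otherwise take $a=x/4$ with $x\le1/A$. For $(r,\nu)=(\rho,\nu_2)$ we have $\Xi\le1/2$, because $\nu_\infty=\nu_2$ in (a) and $\beta=0$ in (b). So T1(a) bounds both errors by $CB(x)$. For $(r,\nu)=(\rho_1,\nu_1)$, T1(b) gives $\Psi\le CB(x)$.

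\emph{Lower bounds.} Here $r=\rho$. If $aK\le1$, the error is at least $LD/4$ by T2. (For $\eta=0$, a quadratic gives $2LD$.) Assume $aK>1$, and put $x:=\min\{a,1/A\}\le a_*$. By (\ref{low}), the error is at least a constant times the last two terms of $B(x)$. It therefore suffices to show that it is also at least
\begin{equation}
\frac c\Lambda\min\Big\{LD,\frac{LD}{xK}\Big\}.
\label{goal}
\end{equation}
Let $C_1$ be a large constant. If $aA\le C_1\Lambda$, then $x\ge a/(C_1\Lambda)$, and (\ref{goal}) follows from the first claim of T2. If $a(1+\beta/m)\ge2$, it follows from Lemma~2(i). In the remaining case,
\[
a<2,\qquad x=1/A,\qquad a\rho\tau+a\sqrt{\beta\nu\tau}\ge(C_1-2)\Lambda .
\]
We may now apply T3 with $L/4$ in place of $L$, since this only shrinks the class of instances and decreases $\Lambda$.

In setting (a), if $a\rho\tau$ is at least a suitable constant times $\Lambda$, then T3(b) gives $\Psi\ge cLD$. Otherwise, for large $C_1$, the hypothesis of Lemma~2(ii) holds, and the conclusion is the same.

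In setting (b), $\beta=0$, so $a\rho\tau\ge(C_1-2)\Lambda$. For large $C_1$, the quantity $\Gamma$ computed with $L/4$ exceeds both the constant in T3(a) and $\sqrt{LD}/\sigma$. Hence both errors are at least
\[
\frac{cLD}{m^2\tau^6}\ge\frac{cLD\tau}{K}\ge\frac{cLD}{2xK},
\]
where we used $K\ge m^2\tau^7$ and $1/x=1+\rho\tau\le2\tau$. This proves (\ref{goal}) in all cases. \hfill$\blacksquare$

\end{document}
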